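# Dimension-free bounds on the squared Hellinger distance for log-concave random density matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean squared Hellinger distance between random quantum states is known exactly for the Hilbert–Schmidt and Bures–Hall ensembles, where unitary invariance reduces it to an eigenvalue problem. We bound it for every log-concave ensemble. This class requires no symmetry and contains the uniform measure on any convex set of states. In every dimension, the mean affinity between a log-concave random state and its average is at least $\sin(\pi/8)$. The mean purity is at most $4+2\sqrt2$ times the purity of the average, and the Holevo quantity is less than 2.78 bits. These bounds come from reverse Hölder inequalities for positive log-concave matrices, which we prove to all orders with the optimal rate of growth. We do not determine the best numerical constants. Examples show that the three above cannot be improved beyond $1/\sqrt2$, $2$ and one bit.

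## 1. Introduction

Distances between random density matrices measure how distinguishable typical quantum states are. For the Hellinger distance [1], the relevant quantities are
$$D_{\rm H}(\rho_1,\rho_2)=\operatorname{tr}(\sqrt{\rho_1}-\sqrt{\rho_2})^2=2-2A(\rho_1,\rho_2),\qquad A(\rho_1,\rho_2)=\operatorname{tr}(\sqrt{\rho_1}\sqrt{\rho_2}),$$
where $A$ is the affinity. Kumar, Vasan and Kumar [2] computed the mean and variance of $D_{\rm H}$ for the Hilbert–Schmidt and Bures–Hall ensembles. Related exact results concern the entropy [3], the purity [4] and the relative entropy [5].

These calculations share a feature. Random pure states become orthogonal as the dimension $n$ grows, but the mean affinity of two Hilbert–Schmidt states does not tend to zero. Likewise, their mean entropy stays within a constant of $\ln n$. The derivations use unitary invariance and an explicit eigenvalue density. Both are generally lost when one imposes separability, prescribes marginals or conditions on measurement data. We show that the phenomenon needs only log-concavity, which survives all three operations.

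For commuting states this is classical. A nonnegative log-concave random variable satisfies $\langle\xi^2\rangle\le2\langle\xi\rangle^2$ [6], and one applies this to each diagonal entry. For general states, applying it to every $e^\dagger\rho e$ is not enough, because Haar-random pure states satisfy all these scalar inequalities.

Our proof uses moment measures [7–9]. It builds on the second-moment estimate for the Hessian of the moment potential found by Chen and Klartag [10] and by Letwin [11]. We put their argument in matrix-valued form and extend it to all moments. The extension combines Kolesnikov's curvature bound [12] with a matrix logarithmic Sobolev inequality [13]. Positivity of the state then bounds its variance. To our knowledge, the resulting bounds for quantum states are new.

Section 2 describes the ensembles and states the moment inequalities, which are proved in the Appendices. Section 3 contains the main theorem and its consequences. Section 4 compares them with solvable examples.

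## 2. Random density matrices

Averages are denoted by $\langle\cdot\rangle$, the operator norm by $\|\cdot\|$, and the Schatten norms by $\|\cdot\|_q$. The symbol $\preceq$ is the positive semidefinite order.

### 2.1 Log-concave ensembles

A random vector or Hermitian matrix is *log-concave* if it has a density $e^{-U}$ on some affine subspace, where $U$ is convex and may take the value $+\infty$. Linear images of log-concave vectors are log-concave. Examples of log-concave ensembles of states are:

- The uniform measure on any convex set of states, such as the separable states or the states with given marginals.
- The Hilbert–Schmidt ensemble with ancilla dimension $m\ge n$. Its density is proportional to $(\det\rho)^\alpha$, where $\alpha=m-n$ [4].
- Any log-concave ensemble conditioned on a convex event of positive probability, or reweighted by a likelihood $\prod_k\operatorname{tr}(E_k\rho)$ with $E_k\succeq0$.
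- The image of any log-concave ensemble under a quantum channel.

The Bures–Hall ensemble is in general not log-concave, and our results do not cover it.

Write $\bar\rho=\langle\rho\rangle$. Almost surely $\rho$ is supported in the support of $\bar\rho$, so we may assume that $\bar\rho$ is invertible. Define
$$W=\bar\rho^{-1/2}\rho\,\bar\rho^{-1/2},\qquad X=W-1,\qquad \Phi(B)=\langle XBX\rangle .$$
The map $\Phi$ is completely positive and self-adjoint for the trace inner product. We measure the relative fluctuations of $\rho$ by
$$v=\max\{\operatorname{tr}B\Phi(B):B=B^\dagger,\ \operatorname{tr}B^2=1\},\qquad w=\|\langle X^2\rangle\|. \tag{1}$$
For Haar-random pure states, $v=w=n-1$.

### 2.2 Moments of log-concave matrices

**Proposition 1.** *Let $x\in\mathbb R^N$ be log-concave with mean zero, and let $K_1,\dots,K_N$ be Hermitian matrices. Put $Y=\sum_ix_iK_i$ and $V=\langle Y^2\rangle$. Then*
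$$\langle\operatorname{tr}Y^3\rangle\le2\operatorname{tr}V^{3/2}, \tag{2}$$
$$\langle\operatorname{tr}|Y|^q\rangle\le\Big(\frac{q(q-1)}2\Big)^{q/2}\operatorname{tr}V^{q/2}\qquad(q\ge3). \tag{3}$$
*If $x$ has identity covariance and $T_{ijk}=\langle x_ix_jx_k\rangle$, then also*
$$\sum_{j,k}\Big(\sum_i\theta_iT_{ijk}\Big)^2\le8|\theta|^2\qquad(\theta\in\mathbb R^N). \tag{4}$$

Inequality (2) is an equality for a centered exponential variable. Inequality (4) is due to Letwin [11], and we reprove it for completeness.

The matrix concentration theorem of Huang and Tropp [14] gives a version of (3) with an extra factor depending on the Poincaré constant of the normalized vector $x$. A dimension-free bound for that constant is the Kannan–Lovász–Simonovits conjecture, proofs of which, we understand, have recently been announced. Our argument does not use it and gives the explicit constant above.

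## 3. Statistics of the squared Hellinger distance

We first bound the fluctuations of the state itself.

**Theorem 2.** *Let $\rho$ be a log-concave random density matrix of any dimension $n$.*

*(a) We have $v\le3+2\sqrt2$. In particular,*
$$\langle\operatorname{tr}\rho^2\rangle\le(4+2\sqrt2)\operatorname{tr}\bar\rho^{\,2}.$$

*(b) We have $w\le5+2\sqrt6$. Equivalently,*
$$\langle\rho\,\bar\rho^{-1}\rho\rangle\preceq(6+2\sqrt6)\,\bar\rho .$$

*(c) For every density matrix $\sigma$ and every $q\ge3$,*
$$\big\langle\operatorname{tr}\big(\sigma^{\frac1{2q}}W\sigma^{\frac1{2q}}\big)^q\big\rangle\le\big(1+\tfrac94q\big)^q. \tag{5}$$
*For $t\ge21$, the mean fraction of eigenvalues of $W$ exceeding $1+t$ is at most $e^{-t/7}$. Moreover, $\langle\|W\|\rangle\le1+7\max(3,\ln n)$.*

*(d) If the density of $\rho$ is $(\det\rho)^\alpha$ times a log-concave function, with $\alpha>1$, then $v\le n/(\alpha-1)$.*

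With $\sigma=\bar\rho$, inequality (5) bounds the sandwiched Rényi divergence [15] of $\rho$ from $\bar\rho$ at every finite order, independently of $n$.

**Proof of (a).** Splitting $B$ into positive and negative parts shows that $\operatorname{tr}B\Phi(B)\le\operatorname{tr}|B|\Phi(|B|)$. Hence (1) has a maximizer $B\succeq0$. Since $\Phi$ is self-adjoint, $\Phi(B)=vB$.

The matrix $Y=B^{1/2}XB^{1/2}$ is centered and log-concave, and it satisfies
$$\langle Y^2\rangle=vB^2,\qquad Y+B\succeq0 .$$
Therefore
$$0\le\big\langle\operatorname{tr}[(Y+B)(Y-vB)^2]\big\rangle=\langle\operatorname{tr}Y^3\rangle+(v-v^2)\operatorname{tr}B^3 .$$
By (2), $\langle\operatorname{tr}Y^3\rangle\le2v^{3/2}\operatorname{tr}B^3$. Thus $v^2-v\le2v^{3/2}$, which gives $\sqrt v\le1+\sqrt2$.

By the definition of $v$, every Hermitian $B$ satisfies
$$\langle\operatorname{tr}(BWBW)\rangle\le(1+v)\operatorname{tr}B^2. \tag{6}$$
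The choice $B=\bar\rho$ gives the purity bound.

**Proof of (b).** Write $X=\sum_ix_iK_i$, where $x$ is centered and log-concave with identity covariance. Then $\langle X^2\rangle=\sum_iK_i^2$. Let $e$ be a unit eigenvector of this matrix with eigenvalue $w$. We have
$$\sum_i|K_ie|^2=w,\qquad \sum_{j,k}|K_jK_ke|^2\le w^2 .$$
Apply (4) to the real and imaginary parts of each component of the vectors $K_ie$. The Cauchy–Schwarz inequality then gives
$$e^\dagger\langle X^3\rangle e=\sum_{j,k}\Big(\sum_iT_{ijk}K_ie\Big)^{\!\dagger}K_jK_ke\le\sqrt{8w}\;w .$$
Since $(X+1)(X-w)^2\succeq0$, the left side is at least $w^2-w$. Hence $\sqrt w\le\sqrt2+\sqrt3$.

**Proof of (c).** The map $\Phi$ has norm $w$ for the operator norm. By duality the same holds for the trace norm, and by interpolation its norm is at most $w$ for every Schatten norm.

Put $Y=\sigma^{1/(2q)}X\sigma^{1/(2q)}$. Hölder's inequality gives
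$$\|\langle Y^2\rangle\|_{q/2}\le\|\Phi(\sigma^{1/q})\|_q\le w .$$
By (3) and part (b),
$$\langle\operatorname{tr}|Y|^q\rangle^{1/q}\le q\sqrt{w/2}\le\tfrac94q .$$
The triangle inequality yields (5).

For $\sigma=1/n$ we obtain $\langle\operatorname{tr}|X|^q\rangle\le n(9q/4)^q$. Markov's inequality with $q=t/7$ gives the tail bound. The choice $q=\max(3,\ln n)$ gives the bound on the norm.

**Proof of (d).** The Hessian of $-\alpha\ln\det\rho$ is the quadratic form $h\mapsto\alpha\operatorname{tr}(\rho^{-1}h)^2$. The Brascamp–Lieb inequality [16] therefore gives
$$\operatorname{var}(\operatorname{tr}G\rho)\le\alpha^{-1}\langle\operatorname{tr}(G\rho G\rho)\rangle$$
for Hermitian $G$. Restricting to an affine subspace only decreases the inverse Hessian form, so this holds for any support.

The same inequality then holds with $\rho$ replaced by its congruent image $\omega=B^{1/2}WB^{1/2}$, where $B$ is the maximizer from (a). Summing over an orthonormal basis of Hermitian matrices $G$ gives
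$$\alpha v\le\langle(\operatorname{tr}\omega)^2\rangle .$$
Taking $G=1$ gives $\operatorname{var}(\operatorname{tr}\omega)\le(1+v)/\alpha$. Also $\langle\operatorname{tr}\omega\rangle^2=(\operatorname{tr}B)^2\le n$. Consequently
$$v\le\frac{n\alpha+1}{\alpha^2-1}\le\frac n{\alpha-1}. \qquad\blacksquare$$

### 3.1 One random and one fixed density matrix

Let $S(\rho)=-\operatorname{tr}\rho\ln\rho$. The Holevo quantity of the ensemble is $\chi=S(\bar\rho)-\langle S(\rho)\rangle$.

**Corollary 3.** *Every log-concave ensemble satisfies*
$$\chi\le\ln(1+v)\le\ln(4+2\sqrt2),\qquad \langle A(\rho,\bar\rho)\rangle\ge(1+v)^{-1/2}\ge\sin\frac\pi8 . \tag{7}$$
*In particular, $\langle D_{\rm H}(\rho,\bar\rho)\rangle<1.24$. If in addition $\bar\rho=1/n$, then every fixed state $\sigma$ satisfies*
$$\frac1{\sqrt{6+2\sqrt6}}\,\frac{\operatorname{tr}\sqrt\sigma}{\sqrt n}\le\langle A(\rho,\sigma)\rangle\le\frac{\operatorname{tr}\sqrt\sigma}{\sqrt n}. \tag{8}$$

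**Proof.** The quantity $\chi$ is the mean of the relative entropy $D(\rho\|\bar\rho)$. Relative entropy is bounded by the sandwiched Rényi divergence of order two [15], that is,
$$D(\rho\|\bar\rho)\le\ln\operatorname{tr}(\bar\rho^{1/2}W\bar\rho^{1/2}W).$$
Jensen's inequality and (6) with $B=\bar\rho^{1/2}$ give the first bound in (7).

Let $(r_i,e_i)$ and $(s_j,f_j)$ be the eigenpairs of $\rho$ and $\bar\rho$. Jensen's inequality for the probabilities $r_i|e_i^\dagger f_j|^2$ gives
$$A(\rho,\bar\rho)=\sum_{i:\,r_i>0}\sum_jr_i|e_i^\dagger f_j|^2\sqrt{s_j/r_i}\ \ge\ e^{-D(\rho\|\bar\rho)/2}.$$
Thus $\langle A\rangle\ge e^{-\chi/2}$. Since $(4+2\sqrt2)^{-1}=\sin^2(\pi/8)$, this proves (7).

For a unit vector $e$, the numbers $m_s=e^\dagger\langle W^s\rangle e$ are the moments of a probability measure on $[0,\infty)$. They satisfy $m_1=1$ and $m_2\le1+w$. Hölder's inequality gives $m_2^{-1/2}\le m_{1/2}\le1$. Hence
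$$(1+w)^{-1/2}\preceq\langle\sqrt W\rangle\preceq1 .$$
When $\bar\rho=1/n$ we have $W=n\rho$, and (8) follows. $\blacksquare$

For invariant ensembles, the mean affinity is exactly proportional to $\operatorname{tr}\sqrt\sigma$ [2]. By (8), this remains true up to an absolute factor for every log-concave ensemble with maximally mixed average.

Corollary 3 also extends Page's estimate [3]. Take a Haar-random pure state on $\mathbb C^n\otimes\mathbb C^m$ with $m\ge n$. Condition its reduced state on any convex event of positive probability, however small. Using Theorem 2(a) for $m\le3n$ and Theorem 2(d) for $m>3n$ gives
$$0\le S(\bar\rho)-\langle S(\rho)\rangle\le18\,\frac nm,$$
where all averages are conditional.

### 3.2 Two independent random density matrices

**Corollary 4.** *If $\rho_1$ and $\rho_2$ are drawn independently from the same log-concave ensemble, then*
$$\langle D_{\rm H}(\rho_1,\rho_2)\rangle\le\frac{2v}{1+v}\le1+\frac1{\sqrt2}.$$

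**Proof.** Put $R=\langle\sqrt\rho\rangle$. Independence, the Cauchy–Schwarz inequality and (7) give
$$\langle A(\rho_1,\rho_2)\rangle=\operatorname{tr}R^2\ge(\operatorname{tr}R\sqrt{\bar\rho})^2\ge\frac1{1+v}. \qquad\blacksquare$$

## 4. Comparison with solvable ensembles

We consider three log-concave ensembles with $\bar\rho=1/n$, in the limit $n\to\infty$.

1. For uniformly distributed diagonal states, the eigenvalues of $W$ follow the standard exponential law.
2. For Hilbert–Schmidt states with $m=n$, they follow the Marchenko–Pastur law.
3. For $n=2^k$, let $\gamma_1,\dots,\gamma_{2k+1}$ be anticommuting Hermitian involutions. Take $W=1+\sum_ix_i\gamma_i$ with $x$ uniform in the unit ball. The eigenvalues are $1\pm|x|$ with equal multiplicities, and $|x|\to1$ in probability.

These laws give the following limits, where $\gamma_{\rm E}$ is Euler's constant.

| Ensemble | $\langle\operatorname{tr}\rho^2\rangle/\operatorname{tr}\bar\rho^2$ | $\langle A(\rho,\bar\rho)\rangle$ | $\chi$ |
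|---|---|---|---|
| Diagonal | $2$ | $\sqrt\pi/2$ | $1-\gamma_{\rm E}$ |
| Hilbert–Schmidt | $2$ | $8/(3\pi)$ | $1/2$ |
| Anticommuting ball | $2$ | $1/\sqrt2$ | $\ln2$ |
| Bound for all log-concave ensembles | $\le6.83$ | $\ge0.38$ | $\le1.93$ |

Thus the Hilbert–Schmidt ensemble does not maximize the mean Hellinger distance among log-concave ensembles.

The diagonal ensemble has $\langle\operatorname{tr}W^q\rangle/n\to q!$ for integer $q$, and $\langle\|W\|\rangle=\sum_{j\le n}1/j$. The linear growth in $q$ and the logarithmic growth in $n$ in Theorem 2(c) are therefore optimal.

The constant in the operator inequality of Theorem 2(b) cannot be replaced by the classical value $2$. To see this, let $p$ be uniform on the probability simplex in $\mathbb R^N$. Put $x_i=Np_i-1$ and $a^2=5/4$, and define
$$W=\begin{pmatrix}1&a\,x^T/\sqrt N\\ a\,x/\sqrt N&1+\frac12\operatorname{diag}(x)\end{pmatrix}.$$
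Condition on the convex event $W\succeq0$. By permutation symmetry, $\rho=W/(N+1)$ is a log-concave state with maximally mixed average. The conditioning event is
$$\frac{a^2}N\sum_i\frac{x_i^2}{1+x_i/2}\le1 .$$
By the law of large numbers, the left side tends in probability to
$$\frac52\int_0^\infty\frac{(t-1)^2}{t+1}e^{-t}\,dt=0.963\ldots$$
The event therefore has probability tending to one. Since $|x|^2/N\to1$ in probability, the top left entry of $\langle W^2\rangle$ has lower limit at least $1+a^2=9/4$.

## 5. Summary and conclusion

Log-concavity alone keeps the mean affinity of a random density matrix with its average bounded away from zero, in every dimension. It also bounds the Holevo quantity and the mean sandwiched Rényi divergence of each finite order. The results apply to constrained and conditioned ensembles for which no eigenvalue density is available.

The best constants remain open. The examples suggest that $v\le1$. If so, Corollaries 3 and 4 would give the sharp statements that a log-concave ensemble carries at most one bit of Holevo information, and that two independent samples satisfy $\langle D_{\rm H}\rangle\le1$. We have not proved this.

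## Appendix A. The moment potential

Call a centered random vector *regular* if its density is $e^{-U}$ with $U$ smooth on $\mathbb R^N$ and $a\preceq\nabla^2U\preceq b$ for some $0<a\le b$.

Every centered log-concave vector is a limit of regular ones, in law and with convergence of all moments. To construct them, add a Gaussian vector of covariance $\delta\cdot1$, multiply the density by $e^{-\delta|x|^2/2}$, normalize, recenter and let $\delta\to0$. If needed, identity covariance can be restored by a linear map tending to the identity. It therefore suffices to prove Proposition 1 for regular $x$, which we assume from now on.

The next lemma is a regular case of the moment measure theorem [7], with two-sided Hessian bounds.

**Lemma A.** *There is a smooth $\psi$ with $b^{-1}\preceq\nabla^2\psi\preceq a^{-1}$ such that $e^{-\psi(y)}dy$ is a probability measure under which $\nabla\psi(y)$ has the law of $x$.*

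**Proof.** We use Caffarelli's contraction theorem [17]. It states that the Brenier map from $e^{-f}$ to $e^{-g}$ is $\sqrt{s/t}$-Lipschitz if $\nabla^2f\preceq s$ and $\nabla^2g\succeq t>0$. By approximation, these bounds may be understood in the sense of distributions.

Let $\mathcal C$ be the set of functions $\phi$ with $\phi(0)=0$, $\nabla\phi(0)=0$ and $b^{-1}\preceq\nabla^2\phi\preceq a^{-1}$. It is convex, and compact for locally uniform convergence.

For $\phi\in\mathcal C$, let $\nabla h$ be the Brenier map from the normalized measure $e^{-\phi}$ to $e^{-U}$. Applying the contraction theorem to this map and to its inverse shows that $h$ has the same Hessian bounds. Let $y_\phi$ be the minimum point of $h$, and put
$$\mathcal T\phi=h(\cdot+y_\phi)-h(y_\phi)\in\mathcal C .$$

The points $y_\phi$ are uniformly bounded, because $|\nabla h(y)|\ge|y-y_\phi|/b$ and $\langle|\nabla h|^2\rangle=\langle|x|^2\rangle$. Compactness and uniqueness of the Brenier map then show that $\mathcal T$ is continuous. By the Schauder–Tychonoff theorem it has a fixed point $\phi$.

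At the fixed point, $\nabla\phi(y-y_\phi)$ has the law of $x$, so its mean is zero. Integration by parts shows that $\nabla\phi(y)$ also has mean zero. Taking the scalar product of the difference with $y_\phi$ and using strong convexity gives $y_\phi=0$.

Adding a normalizing constant to $\phi$ gives $\psi$. It solves
$$\ln\det\nabla^2\psi=-\psi+U(\nabla\psi), \tag{A.1}$$
and is smooth by interior regularity for the Monge–Ampère equation [18]. $\blacksquare$

Averages are now taken under $e^{-\psi}dy$, with $x=\nabla\psi(y)$. Write $H=\nabla^2\psi$, and let $H^{ij}$ be the entries of $H^{-1}$. Integration by parts gives $\langle x_if\rangle=\langle\partial_if\rangle$. Hence
$$\langle H_{ij}\rangle=\langle x_ix_j\rangle,\qquad \langle x_ix_jx_k\rangle=2\langle x_iH_{jk}\rangle=2\langle\partial_iH_{jk}\rangle. \tag{A.2}$$
The integrability of $\nabla H$ is checked below.

Following [8], define
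$$Lf=\sum_{i,j}H^{ij}\partial_i\partial_jf-\sum_i(\partial_iU)(\nabla\psi)\,\partial_if .$$
Differentiating (A.1) once shows that $Lx=-x$ and that
$$Lf=e^\psi\sum_{i,j}\partial_i\big(e^{-\psi}H^{ij}\partial_jf\big).$$
Differentiating twice gives
$$LH+H=H(\nabla^2U)H+Q,\qquad Q_{ij}=\operatorname{tr}(H^{-1}\partial_iH\,H^{-1}\partial_jH). \tag{A.3}$$
Both terms on the right are positive semidefinite.

Let $\eta_R(y)=\eta(y/R)$ be smooth cutoffs increasing to $1$. The drift of $L$ grows at most linearly, so $L\eta_R$ is uniformly bounded and tends to zero pointwise. Since $H$ is bounded, testing (A.3) against $\eta_R$ gives
$$\langle Q\rangle\preceq\langle H\rangle. \tag{A.4}$$
In particular, $\nabla H$ is square integrable and $LH$ is integrable. The same cutoffs justify integrating $LH$ by parts against any bounded function with square integrable gradient.

## Appendix B. A matrix logarithmic Sobolev inequality

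At a given point, write $\hat\partial_c=\sum_i(H^{-1/2})_{ci}\partial_i$, with the coefficients frozen at that point. These directions are orthonormal for the Riemannian metric $H$, which is complete by Lemma A.

**Lemma B.** *Let $F(y)$ be a smooth positive definite matrix function, with $F$ and $F^{-1}$ bounded and $\nabla F$ square integrable. Then*
$$\big\langle\operatorname{tr}F(\ln F-\ln\langle F\rangle)\big\rangle\le I(F):=\Big\langle\sum_c\operatorname{tr}(\hat\partial_cF\;\hat\partial_c\ln F)\Big\rangle .$$

This combines the curvature bound of [12] with the matrix Bakry–Émery argument of [13].

**Proof.** The operator $L$ is the weighted Laplacian of the metric $H$. Let $\mathrm{Ric}$ be its Bakry–Émery tensor. The function $u=\theta\cdot\nabla\psi$ has Riemannian gradient $\theta$ and Riemannian Hessian $\frac12\partial_\theta H$, and it satisfies $Lu=-u$. Bochner's formula reads
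$$\tfrac12L(\theta^TH\theta)+\theta^TH\theta=\tfrac14\theta^TQ\theta+\mathrm{Ric}(\theta,\theta).$$
By (A.3), $\mathrm{Ric}\succeq\frac12H$.

Assume first that $F$ is constant outside a compact set. Let $y_t$ be the diffusion generated by $L$, and let $P_t$ be its semigroup. On a complete manifold with this curvature bound, the derivative formula [19, Section 2.2] states that
$$d(P_tf)[\xi]=\mathbb E\,df(y_t)[J_t\xi],\qquad \|J_t\|\le e^{-t/2}.$$
The damped parallel transport $J_t$ does not depend on $f$, so the formula applies entrywise to $F$.

The function
$$(F,G)\mapsto\int_0^\infty\operatorname{tr}\big[G(F+s)^{-1}G(F+s)^{-1}\big]\,ds$$
is jointly convex in $F\succ0$ and Hermitian $G$ [20]. It is a positive quadratic form in $G$, and at $G=\hat\partial_cF$ it equals the summand of $I(F)$. Jensen's inequality and stationarity therefore give $I(P_tF)\le e^{-t}I(F)$.

We also have
$$\frac d{dt}\langle\operatorname{tr}P_tF\ln P_tF\rangle=-I(P_tF),\qquad P_tF\to\langle F\rangle\quad(t\to\infty).$$
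Integrating over $t$ proves the claim. For general $F$, apply it to $\eta_RF+(1-\eta_R)1$ and let $R\to\infty$. $\blacksquare$

## Appendix C. Proof of Proposition 1

For complex matrices $K_1,\dots,K_N$ of a common, possibly rectangular, size, define
$$\Gamma=\sum_{i,j}H_{ij}K_iK_j^\dagger .$$
The class of such functions is closed under $\Gamma\mapsto C\Gamma C^\dagger$ for constant $C$. We always restrict $\Gamma$ to the range of $\sum_iK_iK_i^\dagger$. On that range, $\Gamma$ and $\Gamma^{-1}$ are bounded.

**Lemma C.** *Every such $\Gamma$ satisfies*
$$\big\langle\operatorname{tr}(\Gamma-\langle\Gamma\rangle)^2\big\rangle\le\operatorname{tr}\langle\Gamma\rangle^2, \tag{C.1}$$
$$\langle\operatorname{tr}\Gamma^p\rangle\le p^p\operatorname{tr}\langle\Gamma\rangle^p\qquad(p\ge1). \tag{C.2}$$

For real column vectors $K_i$, inequality (C.1) is the estimate of [10, 11].

**Proof.** *Step 1: a differential inequality.* At a fixed point, put
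$$\hat K_a=\sum_i(H^{1/2})_{ai}K_i,\qquad M_{bc}=\sum_a(\hat\partial_a\hat\partial_b\hat\partial_c\psi)\,\hat K_a .$$
Form the block rows $\mathbf K=(\hat K_1,\dots,\hat K_N)$ and $\mathbf M_c=(M_{1c},\dots,M_{Nc})$. Then
$$\Gamma=\mathbf K\mathbf K^\dagger,\qquad \hat\partial_c\Gamma=\mathbf M_c\mathbf K^\dagger=\mathbf K\mathbf M_c^\dagger,\qquad \sum_{i,j}Q_{ij}K_iK_j^\dagger=\sum_c\mathbf M_c\mathbf M_c^\dagger .$$
The matrix $\mathbf K^\dagger\Gamma^{-1}\mathbf K$ is an orthogonal projection. Hence (A.3) implies
$$L\Gamma+\Gamma\succeq\sum_c(\hat\partial_c\Gamma)\,\Gamma^{-1}(\hat\partial_c\Gamma). \tag{C.3}$$

For $q\ge1$, multiply (C.3) by $\Gamma^{q-1}$, take the trace and integrate by parts. Work in an eigenbasis of $\Gamma$, with eigenvalues $s_k$, and use the identity
$$\frac{s^q+t^q}{2st}+\frac{s^{q-1}-t^{q-1}}{s-t}=\frac{s+t}{2st}\,\frac{s^q-t^q}{s-t}.$$
This gives
$$\Big\langle\sum_{c,k,l}\big|(\hat\partial_c\Gamma)_{kl}\big|^2\,\frac{s_k+s_l}{2s_ks_l}\,\frac{s_k^q-s_l^q}{s_k-s_l}\Big\rangle\le\langle\operatorname{tr}\Gamma^q\rangle. \tag{C.4}$$
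Difference quotients are read as derivatives when $s_k=s_l$.

*Step 2: the second moment.* For $q=2$, the weight in (C.4) is $(s_k+s_l)^2/(2s_ks_l)\ge2$. The Brascamp–Lieb inequality for $e^{-\psi}$ states that $\operatorname{var}f\le\langle\sum_c|\hat\partial_cf|^2\rangle$. Applying it entrywise gives
$$\langle\operatorname{tr}\Gamma^2\rangle-\operatorname{tr}\langle\Gamma\rangle^2\le\tfrac12\langle\operatorname{tr}\Gamma^2\rangle,$$
which is equivalent to (C.1).

*Step 3: an entropy bound.* The logarithmic mean is at least the harmonic mean, so
$$\frac{\ln s-\ln t}{s-t}\le\frac{s+t}{2st}.$$
Thus (C.4) gives $I(\Gamma^q)\le q\langle\operatorname{tr}\Gamma^q\rangle$. By Lemma B,
$$\big\langle\operatorname{tr}F(\ln F-\ln\langle F\rangle)\big\rangle\le q\,\langle\operatorname{tr}F\rangle\qquad\text{for }F=\Gamma^q. \tag{C.5}$$

*Step 4: integration in $q$.* We differentiate a weighted Schatten norm, as in the theory of complete hypercontractivity [21]. Suppose first that $\langle\Gamma\rangle=1$. For a density matrix $\sigma$, set
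$$F=\big(\sigma^{\frac1{2q}}\Gamma\sigma^{\frac1{2q}}\big)^q,\qquad Z=\langle\operatorname{tr}F\rangle,\qquad g(q,\sigma)=\frac1q\ln Z .$$
The function $g_*(q)=\max_\sigma g(q,\sigma)$ is continuous, and $g_*(1)=0$.

Fix $q>1$ and a maximizer $\sigma$, and work on the support of $\sigma$. The matrix $B=\sigma^{1/q}$ maximizes the ratio
$$\frac{\langle\operatorname{tr}(\Gamma^{1/2}B\Gamma^{1/2})^q\rangle}{\operatorname{tr}B^q}.$$
Replace $B$ by $B^{1/2}(1+\varepsilon G)B^{1/2}$ with $G$ Hermitian. Stationarity at $\varepsilon=0$ gives $\operatorname{tr}G\langle F\rangle=Z\operatorname{tr}G\sigma$ for all $G$. Hence $\langle F\rangle=Z\sigma$.

Now differentiate in $q$ with $\sigma$ fixed. Applying (C.5) to $\sigma^{1/(2q)}\Gamma\sigma^{1/(2q)}$ gives
$$q^2Z\,\partial_qg=\langle\operatorname{tr}F\ln F\rangle-\operatorname{tr}\big[\langle F\rangle\ln(Z\sigma)\big]\le qZ .$$
Since $g_*(q-h)\ge g(q-h,\sigma)$, the upper left Dini derivative of $g_*$ at $q$ is at most $1/q$. By continuity, $g_*(p)\le\ln p$ for all $p\ge1$.

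For general $V=\langle\Gamma\rangle$, apply this bound to $V^{-1/2}\Gamma V^{-1/2}$ with $\sigma=V^p/\operatorname{tr}V^p$. The result is (C.2). $\blacksquare$

**Proof of (2).** Take the Hermitian matrices $K_i$ of Proposition 1. By (A.2), $\langle\Gamma\rangle=V$. We may restrict to the range of $V$, since every $K_i$ vanishes on its kernel. Again by (A.2),
$$\langle\operatorname{tr}Y^3\rangle=2\langle\operatorname{tr}Y(\Gamma-V)\rangle=2\big\langle\operatorname{tr}Y_1(\Gamma_1-\langle\Gamma_1\rangle)\big\rangle,$$
where $Y_1=V^{1/8}YV^{1/8}$ and $\Gamma_1=V^{-1/8}\Gamma V^{-1/8}$. We have
$$\langle\operatorname{tr}Y_1^2\rangle=\langle\operatorname{tr}V^{1/4}YV^{1/4}Y\rangle\le\langle\operatorname{tr}V^{1/2}Y^2\rangle=\operatorname{tr}V^{3/2}.$$
By (C.1), $\langle\operatorname{tr}(\Gamma_1-\langle\Gamma_1\rangle)^2\rangle\le\operatorname{tr}V^{3/2}$ as well. The Cauchy–Schwarz inequality gives (2).

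**Proof of (3).** Let $f(t)=|t|^{q-1}\operatorname{sgn}t$. For $q\ge3$ the function $f'$ is convex, so
$$\frac{f(s)-f(t)}{s-t}\le\frac{q-1}2\big(|s|^{q-2}+|t|^{q-2}\big).$$
Apply $\langle x_ih\rangle=\langle\partial_ih\rangle$ with $h=\operatorname{tr}K_if(Y)$, and sum over $i$. In an eigenbasis of $Y$, with eigenvalues $\lambda_k$, this gives
$$\langle\operatorname{tr}|Y|^q\rangle=\Big\langle\sum_{a,k,l}|(\hat K_a)_{kl}|^2\,\frac{f(\lambda_k)-f(\lambda_l)}{\lambda_k-\lambda_l}\Big\rangle\le(q-1)\big\langle\operatorname{tr}(\Gamma|Y|^{q-2})\big\rangle .$$
Hölder's inequality yields
$$\langle\operatorname{tr}|Y|^q\rangle\le(q-1)^{q/2}\langle\operatorname{tr}\Gamma^{q/2}\rangle .$$
Now (C.2) with $p=q/2$ gives (3).

**Proof of (4).** Here $\langle H\rangle=1$. Let $G$ be real symmetric. By (A.2) and the Cauchy–Schwarz inequality,
$$\sum_{i,j,k}\theta_iG_{jk}T_{ijk}=2\langle\operatorname{tr}G\,\partial_\theta H\rangle\le2\langle\theta^TQ\theta\rangle^{1/2}\langle\operatorname{tr}GHGH\rangle^{1/2}.$$
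By (A.4), $\langle\theta^TQ\theta\rangle\le|\theta|^2$. Diagonalizing $G$ shows that $\operatorname{tr}GHGH\le\operatorname{tr}|G|H|G|H$. Applying (C.1) to $\Gamma=|G|^{1/2}H|G|^{1/2}$ bounds the mean of the latter by $2\operatorname{tr}G^2$. Taking the supremum over $G$ with $\operatorname{tr}G^2=1$ gives (4). $\blacksquare$
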